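# Sharp uniform lower bounds for norm-preserving registration against white noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Norm-preserving (Fisher–Rao) registration compares two functions through their largest inner product over all time warpings. Its consistency theory treats additive noise as orthogonal to every warped template. We determine how much of this orthogonality can be kept. Let the noise be a step function on $m$ equal cells, with i.i.d. symmetric real values of finite positive variance. As $m\to\infty$, with probability tending to one, a single realisation has registered correlation at least $1/\sqrt2-o(1)$ with all nonzero functions at once. This includes functions that depend on $m$ and on the realisation. No function has a worst-case correlation above $1/\sqrt2$, so this noise is asymptotically a centre of the sphere of shapes. We also find the exact uniform bound for a fixed signal in $\mathbb R^d$ plus noise that is either i.i.d. with finite variance, or reversible stationary Gaussian with summable covariances. Finally, among sufficiently many nonzero real functions, some two have registered correlation at least $2^{-2/3}-\varepsilon$. The best constant in this last statement is at most $2^{-1/2}$, and its exact value is left open.

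**Keywords:** registration; Fisher–Rao metric; time warping; additive noise; Erdős–Szekeres theorem

**AMS Subject Classifications:** 62R10; 62G20; 60C05

## 1. Introduction

Functional observations often differ in timing, and registration removes this difference before they are compared or averaged. In the Fisher–Rao framework (Kurtek, Srivastava, and Wu 2011; Srivastava et al. 2011), a warping $\gamma$ acts by $(g,\gamma)=(g\circ\gamma)\sqrt{\dot\gamma}$. This action preserves the $L^2$ norm, so registering $g$ to $f$ amounts to computing
$$\rho(f,g)=\sup_\gamma\,\langle f,(g,\gamma)\rangle .$$
We call $\rho(f,g)/(\|f\|\|g\|)$ the *registered correlation*.

Cleveland, Wu, and Srivastava (2016) apply this action directly to noisy observations $(c_iq+e_i,\gamma_i)$, where each $e_i$ has independent values with mean zero and variance $\sigma^2$. Their consistency argument rests on two orthogonality statements. Noise is orthogonal to each fixed function (their Lemma A.1), and independent noises are orthogonal to each other (their Corollary A.2). Their Lemma A.3 then uses the first statement inside an optimisation over all warpings.

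Optimising over a group is known to create bias (Devilliers, Pennec, and Allassonnière 2017; Miolane, Holmes, and Pennec 2017). For a general isometric action and standardised noise $e$, Devilliers et al. express the large-noise bias through the constant $\sup_{\|h\|=1}E\rho(h,e)$. They show that it is positive unless the noise is supported on fixed points of the action. Chabassier et al. (2026) discuss this bias for elastic means, and Vohl (2026) reports that classification by dynamic time warping can sort signals by their noise level. The constant of Devilliers et al. describes the template that correlates *most* with the noise. It leaves open whether some other template remains nearly orthogonal to the noise, and whether some other noise model keeps its realisations nearly orthogonal to each other.

We answer both questions. For a fixed template, the limit of $\rho$ on a fine grid follows from the law of large numbers. However, templates that arise in registration, such as other noisy curves or a Karcher mean, vary on the scale of the noise and may depend on it. Section 2.3 shows that the fixed-template limit need not be a lower bound for templates varying on that scale. Matching only the positive parts, or only the negative parts, gives the elementary constant $1/2$ for real symmetric noise. Our results are as follows.

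1. For i.i.d. noise of finite variance, and for reversible stationary Gaussian noise with summable covariances, the fixed-template limit is an asymptotic lower bound for all templates simultaneously. A fixed signal may be present (Theorem 3.2).
2. If such noise in $\mathbb R^d$ is symmetric and has nonzero isotropic covariance, its least registered correlation with any function tends to $1/\sqrt{2d}$. No function has a larger least correlation (Corollary 3.3).
3. Any sufficiently large family of nonzero real functions contains a pair with registered correlation above $2^{-2/3}-\varepsilon$. No noise model is assumed here (Theorem 4.1).

The main tool is an area inequality obtained by adapting Seidenberg's (1959) proof of the theorem of Erdős and Szekeres (1935). A weighted form of that theorem appears in Tidor, Wang, and Yang (2016), and the reading of Seidenberg's labels as a planar packing is described by Tao (2025). The third result adapts the three-permutation argument of Beame and Huynh-Ngoc (2008); see also Beame, Blais, and Huynh-Ngoc (2009). We know of no earlier version of these bounds for elastic registration.

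Section 2 gives the setup and the area inequality. Section 3 proves the bounds for noise, and Section 4 treats arbitrary families. Section 5 discusses the scope of the results. The Appendix contains the supporting lemmas.

## 2. Methods

### 2.1. Registered inner product and elastic angle

Functions are square integrable and take values in $\mathbb R^d$; the setting of Cleveland et al. is $d=1$. For compact intervals $I,J$, let $\Gamma(I,J)$ be the set of increasing absolutely continuous bijections $I\to J$ with $\dot\gamma>0$ a.e. Write $\Gamma$ when $I=J=[0,1]$. We write $f_A$ for the restriction of $f$ to $A$, $f^\vee$ for its time reversal, and $x_+=\max(x,0)$.

**Definition 1.** For $f\in L^2(I)$ and $g\in L^2(J)$, let
$$\rho(f,g)=\sup_{\gamma\in\Gamma(I,J)}\int_I f(s)\cdot g(\gamma(s))\sqrt{\dot\gamma(s)}\,ds,$$
with $\rho=0$ if either interval is a point. For nonzero $f,g$, the *elastic angle* is $\theta(f,g)=\arccos\{\rho(f,g)/(\|f\|\|g\|)\}$.

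The squared elastic distance is $\|f\|^2+\|g\|^2-2\rho(f,g)$. The following properties are verified in Lemma A.1.

**(P1)** The function $\rho$ is symmetric, positively homogeneous in each argument, and unchanged by warping either argument. Moreover, $0\le\rho(f,g)\le\|f\|\|g\|$ and $|\rho(f,g)-\rho(f',g)|\le\|f-f'\|\|g\|$.

**(P2)** If $I$ is cut into consecutive intervals $I_1,I_2$, then
$$\rho(f,g)=\sup\{\rho(f_{I_1},g_{J_1})+\rho(f_{I_2},g_{J_2})\},$$
where the supremum is over cuts of $J$ into consecutive intervals. Any piece may be a point. In particular, restricting an argument to a subinterval cannot increase $\rho$.

**(P3)** If $f\equiv x$ on $I$, then $\rho(f,g)^2=|I|\int_J(x\cdot g)_+^2$.

**(P4)** If $a\le b\le b'\le a'$, then
$$\rho(f,g_{[a,a']})+\rho(f,g_{[b,b']})\le\rho(f,g_{[a,b']})+\rho(f,g_{[b,a']}).$$

We use two published facts from real analysis. First, a real function on a rectangle that is nondecreasing in each variable is Fréchet differentiable a.e. (Chabrillac and Crouzeix 1987). Second, if $\Phi:E\to\mathbb R^k$ is injective and differentiable at every point of a measurable set $E\subset\mathbb R^k$, then
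$$|\Phi(E)|=\int_E|\det D\Phi| \tag{1}$$
(Fremlin 2001, Theorem 263D).

### 2.2. An area inequality

The next lemma says that a template cannot register poorly with both a function and its reversal.

**Lemma 2.1.** *Let $h\in L^2[0,1]$, $y\in L^2[0,T]$ and $\lambda\ge0$. Put*
$$G=\sup_{J}\{2\rho(h,y_J)-\lambda|J|\},$$
*where $J$ ranges over the compact subintervals of $[0,T]$. Define $G'$ in the same way from $y^\vee$. Then $G,G'\ge0$ and*
$$2\int_0^1\!\!\int_0^T(h(s)\cdot y(t))_+^2\,dt\,ds\le\lambda T(G+G')+GG'. \tag{2}$$

*Proof.* Taking $J$ to be a point shows that $G,G'\ge0$. Both sides of (2) are continuous in $h$ and $y$ in $L^2$, so we may assume that these are step functions. Write $F(s,t)=(h(s)\cdot y(t))_+^2$, and define
$$u(s,t)=\sup_{0\le a\le t}\{\lambda a+2\rho(h_{[0,s]},y_{[a,t]})\},$$
$$v(s,t)=\sup_{t\le b\le T}\{-\lambda b+2\rho(h_{[0,s]},(y_{[t,b]})^\vee)\}.$$
For $s\le s'$ and $t\le t'$, property (P2) gives
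$$u(s',t')\ge u(s,t)+2\rho(h_{[s,s']},y_{[t,t']}),$$
$$v(s',t)\ge v(s,t')+2\rho(h_{[s,s']},(y_{[t,t']})^\vee).$$
Apply Lemma A.2 to $u$, and to $v$ after reflecting $t$. Almost everywhere, the four numbers $u_s,u_t,v_s,-v_t$ are nonnegative, and
$$u_su_t\ge F,\qquad -v_sv_t\ge F.$$

For $\varepsilon>0$, let $\Phi_\varepsilon=(u+\varepsilon(s+t),\ v+\varepsilon(s-t))$. Any two distinct points can be ordered so that either both coordinates weakly increase, or $s$ weakly increases and $t$ weakly decreases. The first component of $\Phi_\varepsilon$ strictly increases in the former case, and the second does in the latter. Hence $\Phi_\varepsilon$ is injective. Also,
$$|\det D\Phi_\varepsilon|=(u_s+\varepsilon)(\varepsilon-v_t)+(u_t+\varepsilon)(v_s+\varepsilon)\ge2F\quad\text{a.e.}$$

By (P2) and the definitions of $G$ and $G'$,
$$\lambda t\le u\le\lambda t+G,\qquad-\lambda t\le v\le-\lambda t+G'.$$
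Thus $(u,v)$ lies in the region swept out by translating $[0,G]\times[0,G']$ along the vector $(\lambda T,-\lambda T)$. This compact region has area $\lambda T(G+G')+GG'$, and the image of $\Phi_\varepsilon$ lies within distance $O(\varepsilon)$ of it. Apply (1) and let $\varepsilon\to0$. ∎

### 2.3. Illustration

Reversal is essential to the problem. In the plane, take the unit-norm function
$$x_m(t)=(\cos2\pi mt,\ \sin2\pi mt).$$
The mean of $(\cos)_+^2$ is $1/4$. The calculation in Step 3 of Theorem 3.2 below therefore gives $\rho(h,x_m)\to1/2$ for every fixed $h$ of unit norm.

Now take the template $x_m^\vee$. For every $\gamma\in\Gamma$, the inequality $\sqrt{\dot\gamma}\le(1+\dot\gamma)/2$ and the substitution $r=s+\gamma(s)$ give
$$\langle x_m^\vee,(x_m,\gamma)\rangle=\int_0^1\cos\{2\pi m(s+\gamma(s))\}\sqrt{\dot\gamma(s)}\,ds\le\frac12\int_0^2(\cos2\pi mr)_+\,dr=\frac1\pi .$$
Hence $\rho(x_m^\vee,x_m)\le1/\pi<1/2$ for all $m$. A template on the scale of the oscillation does strictly worse here than the common limit for fixed templates. The next section rules this out for white noise.

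## 3. Lower bound theory for additive noise

Call a stationary sequence $(\xi_k)_{k\ge1}$ in $\mathbb R^d$ *admissible* if $E|\xi_1|^2<\infty$ and one of the following holds:

(i) the sequence is i.i.d.;

(ii) it is Gaussian, and its autocovariance matrices are symmetric and absolutely summable.

Matrix symmetry is automatic for $d=1$. In both cases the sequence is mixing, and the law of each finite segment is invariant under reversal. Adding a constant vector preserves admissibility.

Let $y(t)=\xi_{\lceil t\rceil}$, and define the noise on a grid of $m$ cells by
$$e_m(t)=y(mt),\qquad 0<t\le1.$$
Case (i) is the grid form of the noise in Cleveland et al., whose noise integrals are defined through Riemann sums. By (P1), $\rho(h,e_m)=m^{-1/2}\rho(h,y_{[0,m]})$. Put
$$N_a(x)=\{E(x\cdot(a+\xi_1))_+^2\}^{1/2},\qquad V(h)=\int N_0(h(s))^2\,ds .$$
The functional $V$ is invariant under warping and additive over consecutive pieces of $h$. It satisfies $V(h)\le\|h\|^2E|\xi_1|^2$.

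### 3.1. Deterministic templates

**Theorem 3.1.**

*(a) Let $p$ be even, 1-periodic and locally square integrable, and let $p_m(t)=p(mt)$ on $[0,1]$. For every $h\in L^2[0,1]$ and every integer $m\ge3$,*
$$\rho(h,p_m)^2\ge\Big(1-\frac2m\Big)\int_0^1\!\!\int_0^1(h(s)\cdot p(t))_+^2\,dt\,ds .$$

*(b) For admissible noise there are nonnegative numbers $\varepsilon_m\to0$, depending only on its law, such that*
$$E\rho(h,e_m)\ge\sqrt{V(h)}-\varepsilon_m\|h\|\qquad\text{for all }h.$$
*If the noise is bounded or Gaussian, one may take $\varepsilon_m=O(\sqrt{\log m/m})$.*

For example, the squared registered correlation of $\cos2\pi mt$ with any nonzero real function is at least $1/2-1/m$.

*Proof.* For (a), apply Lemma A.3 to the deterministic function $p$. Here $\delta_T=0$, and we let $T\to\infty$.

For (b), we may assume $\|h\|\le1$. For integers $j<k$, the variable $Z=\rho(h,y_{[j,k]})$ has the form
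$$Z=\max_{a\in K}\sum_{l=j+1}^ka_l\cdot\xi_l,$$
where $K$ is a compact subset of the Euclidean unit ball. Indeed, $K$ is the closure of the set of vectors of cell integrals of warpings of $h$. We claim that, for bounded or Gaussian noise,
$$P(Z-EZ>x)\le e^{-x^2/(2\nu)},\qquad x>0, \tag{3}$$
where $\nu$ depends only on the noise law.

In the Gaussian case, $Z$ is a 1-Lipschitz function of a Gaussian vector. Summability bounds the operator norm of its covariance matrix, so (3) is Gaussian concentration (Boucheron, Lugosi, and Massart 2013, Theorem 5.6).

In the i.i.d. case with $|\xi_l|\le L$, let $Z_l$ be the infimum of $Z$ when $\xi_l$ alone varies over the ball of radius $L$. Evaluating at a maximising $a$ gives $\sum_l(Z-Z_l)^2\le4L^2$. For a function of independent variables, the bound $\sum_l(Z-Z_l)^2\le\nu$ implies (3) (ibid., Theorem 6.7).

A union bound over $j,k$ now gives $\delta_T^2\le2\nu\{1+2\log(T+1)\}$ in Lemma A.3. Take $T=m^2$. Since $(m-2)^{-1}+2m^{-2}\le(m-4)^{-1}$ for $m\ge5$, that lemma yields
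$$\sqrt m\,E\rho(h,e_m)\ge\sqrt{(m-4)V(h)}-\delta_{m^2}.$$
This proves the stated rate.

For general i.i.d. noise, replace $\xi_l$ by $\xi_l1\{|\xi_l|\le L\}$. This changes each of $E\rho(h,e_m)$ and $\sqrt{V(h)}$ by at most $(E|\xi_1|^21\{|\xi_1|>L\})^{1/2}$, uniformly in $h$ and $m$. Let $m\to\infty$ and then $L\to\infty$. ∎

### 3.2. All templates simultaneously

For a signal $q\in L^2[0,1]$, define
$$R_q(h)=\sup_{\gamma\in\Gamma}\int_0^1N_{q(t)}\big((h,\gamma)(t)\big)\,dt .$$

**Theorem 3.2.** *Let the noise be admissible, fix $q\in L^2[0,1]$, and let $X_m=(q+e_m,\gamma_m)$ for arbitrary, possibly random, $\gamma_m\in\Gamma$. As $m\to\infty$:*

*(a) $\displaystyle\sup_{\|h\|\le1}\{R_q(h)-\rho(h,X_m)\}\to0$ in probability.*

*(b) For each fixed $h$, $\rho(h,X_m)\to R_q(h)$ in probability.*

*For $q=0$ we have $R_0(h)=\sqrt{V(h)}$.*

Part (b) is elementary. Its role is to show that the bound in (a) cannot be raised at any $h$. A fixed scaling coefficient can be absorbed into $q$.

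*Proof.* By (P1), we may take $\gamma_m$ to be the identity. The supremum in (a) is nonnegative because $h=0$ is allowed.

*Step 1: the uniform bound for pure noise.* We prove that
$$E\sup_{\|h\|\le1}\{\sqrt{V(h)}-\rho(h,e_m)\}\to0. \tag{4}$$
A piece of $h$ may be tailored to one stretch of noise, so we average over many stretches.

Fix integers $b,M\ge1$. Let $Y_j=y_{[(j-1)b,jb]}$, viewed as a vector in $\mathbb R^{bd}$, and put
$$W_i=\sup_{\|g\|\le1}\Big|\frac1M\sum_{l=1}^M\rho(g,Y_{i+l})-E\rho(g,Y_1)\Big|.$$
The $W_i$ have a common law. Write $\zeta_M=(EW_1^2)^{1/2}$.

The functions $Y\mapsto\rho(g,Y)$ with $\|g\|\le1$ are positively homogeneous and 1-Lipschitz. By the Arzelà–Ascoli theorem on the unit sphere, for each $\eta>0$ there is a finite subfamily that approximates all of them to within $\eta|Y|$. The mean ergodic theorem, applied to that subfamily, shows that $\zeta_M\to0$ as $M\to\infty$ with $b$ fixed.

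Let $K=\lfloor m/b\rfloor-M$, with $m$ large enough that $K\ge1$. Take any $h$ with $\|h\|\le1$. If $V(h)=0$, there is nothing to prove. Otherwise cut $h$ into consecutive pieces $h_1,\dots,h_K$ with $V(h_i)=V(h)/K$. For each $l=1,\dots,M$, property (P2) gives
$$\rho(h,y_{[0,m]})\ge\sum_{i=1}^K\rho(h_i,Y_{i+l}).$$
Average over $l$, and apply Theorem 3.1(b) with $b$ cells. We obtain
$$\begin{aligned}\sqrt m\,\rho(h,e_m)&\ge\sum_{i=1}^K\Big\{\sqrt{bV(h)/K}-\sqrt b\,\varepsilon_b\|h_i\|-W_i\|h_i\|\Big\}\\&\ge\sqrt{Kb}\,\{\sqrt{V(h)}-\varepsilon_b\}-\Big(\sum_{i=1}^KW_i^2\Big)^{1/2},\end{aligned}$$
where the last step uses $\sum_i\|h_i\|^2\le1$. This holds for all such $h$ on the same realisation.

Since $Kb/m\to1$, the upper limit of the expectation in (4) is at most $\varepsilon_b+\zeta_M/\sqrt b$. Let $M\to\infty$ and then $b\to\infty$.

*Step 2: adding the signal.* We have $|N_a(x)-N_{a'}(x)|\le|x||a-a'|$. Thus both $R_q(h)$ and $\rho(h,q+e_m)$ are 1-Lipschitz in $q$ when $\|h\|\le1$. It suffices to treat a step function $q$, with value $a_k$ on the interval $I_k$.

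The interval $I_k$ contains $m|I_k|+O(1)$ complete cells, on which $X_m$ follows the admissible sequence $a_k+\xi_l$. For $g=(h,\gamma)$, property (P2), equation (4) and the Cauchy–Schwarz inequality give
$$\begin{aligned}\rho(h,X_m)&\ge\sum_k\rho(g_{I_k},(X_m)_{I_k})\\&\ge\sum_k\Big(|I_k|\int_{I_k}N_{a_k}(g)^2\Big)^{1/2}-o_P(1)\\&\ge\int_0^1N_{q(t)}(g(t))\,dt-o_P(1).\end{aligned}$$
The error depends on neither $h$ nor $\gamma$. Taking the supremum over $\gamma$ proves (a).

*Step 3: a fixed template.* Both $R_q(h)$ and $\rho(h,X_m)$ are also Lipschitz in $h$, with constants bounded in probability. We may therefore take $q$ and $h$ to be step functions, with $h=x_j$ on consecutive intervals $H_1,\dots,H_r$. By (P2) and (P3),
$$\rho(h,X_m)=\sup_{J_1,\dots,J_r}\sum_j\Big(|H_j|\int_{J_j}(x_j\cdot X_m)_+^2\Big)^{1/2},$$
where the $J_j$ are consecutive intervals partitioning $[0,1]$.

By the ergodic theorem, $\int_0^t(x_j\cdot X_m)_+^2\to\int_0^tN_{q(s)}(x_j)^2ds$ in probability for each $t$. Monotonicity makes this convergence uniform in $t$. Hence $\rho(h,X_m)$ converges to
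$$\sup_{J_1,\dots,J_r}\sum_j\Big(|H_j|\int_{J_j}N_{q(t)}(x_j)^2\,dt\Big)^{1/2}. \tag{5}$$
To see that (5) equals $R_q(h)$, fix $J_j=\gamma^{-1}(H_j)$ and maximise $\int_{J_j}N_{q(t)}(x_j)\sqrt{\dot\gamma}$ subject to $\int_{J_j}\dot\gamma=|H_j|$. This proves (b).

For $q=0$, maximising (5) over the lengths $|J_j|$ gives $\sqrt{V(h)}$. Continuity extends this identity to all $h$. ∎

Define the *radius* of a nonzero function $x$ by $r(x)=\sup_{h\ne0}\theta(h,x)$.

**Corollary 3.3.** *Every nonzero $x\in L^2([0,1],\mathbb R^d)$ satisfies $r(x)\ge\arccos(1/\sqrt{2d})$. If the noise is admissible, $\xi_1$ and $-\xi_1$ have the same law, and $\operatorname{Cov}(\xi_1)=(\sigma^2/d)I_d$ with $\sigma>0$, then*
$$r(e_m)\to\arccos(1/\sqrt{2d})\quad\text{in probability.}$$

*Proof.* Let $h$ range over the $2d$ constant functions given by the signed coordinate vectors. By (P3), the numbers $\rho(h,x)^2$ sum to $\|x\|^2$. One of them is at most $\|x\|^2/(2d)$, which proves the first claim.

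Under the stated assumptions, $V(h)=\sigma^2\|h\|^2/(2d)$ and $\|e_m\|\to\sigma$ in probability. Theorem 3.2(a) gives the matching upper bound. ∎

Thus the circumradius $\inf_xr(x)$ is exactly $45^\circ$ for real functions and $60^\circ$ for planar ones. Symmetric isotropic white noise attains it in the limit.

## 4. Separation of many functions

We now take $d=1$ and drop the noise model. Let
$$\kappa_n=\inf_{\|f_1\|=\dots=\|f_n\|=1}\ \max_{i<j}\rho(f_i,f_j),\qquad\kappa=\lim_{n\to\infty}\kappa_n .$$
The limit exists because $\kappa_n$ is nondecreasing and bounded.

**Theorem 4.1.**

*(a) $2^{-2/3}\le\kappa\le2^{-1/2}$.*

*(b) Fix $n\ge3$. Suppose that the real unit-norm functions $f_1^m,\dots,f_n^m$ satisfy $\sup_t\big|\int_0^tf_i^m|f_i^m|\big|\to0$ for each $i$. Then*
$$\liminf_{m\to\infty}\binom n2^{-1}\sum_{i<j}\rho(f_i^m,f_j^m)\ge\Big(\frac{n-2}{4(n+1)}\Big)^{1/3}. \tag{6}$$

The hypothesis in (b) says only that positive and negative energy balance asymptotically on every interval. Stationarity, reversibility and independence are not required.

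*Proof.* Nowhere-vanishing step functions are dense in the unit sphere. Such a function $f$ equals $(w,\alpha)$, where $\alpha(t)=\int_0^tf^2$ and $w$ is a step function with values $\pm1$. Moreover,
$$\int_0^tf|f|=\int_0^{\alpha(t)}w .$$
For (b), approximate each $f_i^m$ to within $1/m$ by such a function. The resulting $w_i^m$ converge weakly to zero, so Lemma A.4 gives (6).

For the lower bound in (a), take $c>\kappa$. By the same approximation, there are arbitrarily large families of $\pm1$-valued step functions whose pairwise values of $\rho$ are below $c$. The unit ball of $L^2$ is compact and metrisable in the weak topology. For each $n$ and $m$, a large enough family therefore contains $n$ members within weak distance $1/m$ of one another. For fixed $n$, these members have a common weak limit along a subsequence in $m$. Lemma A.4 gives $c^3\ge(n-2)/\{4(n+1)\}$. Let $n\to\infty$ and $c\downarrow\kappa$.

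For the upper bound, let $e_m$ consist of independent fair signs. Given finitely many unit-norm functions $f_i$, Theorem 3.2(b) gives $\rho(f_i,e_m)\to2^{-1/2}$ for each of them. We can therefore add one function at a time while keeping all pairwise values below $2^{-1/2}+\varepsilon$. ∎

In terms of angles, infinite families can be separated by any angle below $45^\circ$. Families separated by $51^\circ$ have bounded size, since $\arccos2^{-2/3}<51^\circ$.

## 5. Discussion and conclusion

The orthogonality used by Cleveland et al. (2016) holds in the fine-grid limit for each fixed warping. Theorem 3.2 gives the best lower bound that replaces it once the warping is optimised. For real symmetric white noise, the least attainable correlation is $1/\sqrt2$. Designing the template, refining it with the grid, or learning it from the same data cannot lower this value. One consequence concerns nearest-neighbour classification by elastic angle. With probability tending to one, a single such noise curve in the training set is nearer to every test function than any training curve more than $45^\circ+\varepsilon$ away.

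Theorem 4.1 shows that changing the noise model cannot restore mutual orthogonality either. The analogous problem for longest common subsequences has a different answer. There, any fixed number of long binary words can have all pairwise common subsequences of relative length $1/2+o(1)$ (Bukh and Ma 2014), so the elementary constant is optimal. Our upper bound on $\kappa$ uses the same device of widely separated scales.

These results concern the exact optimum over all warpings. Restricting or penalising the warping may give smaller correlations, and we do not rule out signal estimation by other methods. Two questions remain open. We conjecture that $\kappa=2^{-1/2}$, but have proved only the bounds in Theorem 4.1. Also, Section 2.3 shows that the reflection symmetry in Theorem 3.1(a) cannot be dropped for $d=2$, even asymptotically. We do not know whether it is needed for $d=1$.

## Appendix. Proofs of the supporting lemmas

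**Lemma A.1.** *Properties (P1)–(P4) hold.*

Property (P3) is the matching formula for a straight segment (see Lahiri, Robinson, and Klassen 2015), and (P4) is the familiar exchange of crossing alignment paths.

*Proof.* Warpings act by invertible linear isometries. This gives (P1), except for nonnegativity, and it gives $|\rho(f,g)|\le\|f\|\|g\|$.

After norm-preserving affine rescaling to $[0,1]$, the restriction $f_A$ depends continuously in $L^2$ on the endpoints of $A$. It tends to zero when $A$ shrinks to a point. Hence $\rho(f_A,g_B)$ is continuous in all four endpoints.

For cuts into nondegenerate intervals, (P2) follows by splitting and concatenating warpings. Continuity extends it to all cuts. Taking $I_1$ and $J_2$ to be points then gives $\rho\ge0$.

In (P3), $\rho(f,g)$ is the supremum of $\int_J(x\cdot g)\psi$ over $\psi>0$ with $\|\psi\|^2=|I|$. The Cauchy–Schwarz inequality gives the upper bound. If $(x\cdot g)_+$ is nonzero, take $\psi$ proportional to $(x\cdot g)_++\varepsilon$ and let $\varepsilon\to0$. Otherwise use $\rho\ge0$.

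For (P4) with $b<b'$, take $\gamma\in\Gamma(I,[a,a'])$ and $\eta\in\Gamma(I,[b,b'])$. Then $\min(\gamma,\eta)\in\Gamma(I,[a,b'])$ and $\max(\gamma,\eta)\in\Gamma(I,[b,a'])$. Since $\dot\gamma=\dot\eta$ a.e. on $\{\gamma=\eta\}$, this replacement preserves the sum of the two integrands a.e. The case $b=b'$ follows by continuity. ∎

**Lemma A.2.** *Let $f,g$ be step functions. Suppose that a real function $u$ satisfies*
$$u(s',t')\ge u(s,t)+2\rho(f_{[s,s']},g_{[t,t']})\qquad(s\le s',\ t\le t').$$
*Then almost everywhere $u$ is differentiable, $u_s,u_t\ge0$, and $u_su_t\ge(f(s)\cdot g(t))_+^2$.*

*Proof.* The function $u$ is nondecreasing in each variable, so it is differentiable a.e. Take a point of differentiability near which $f$ and $g$ are constant. Differentiating in a direction $(\alpha,\beta)$ with $\alpha,\beta>0$ and using (P3), we get
$$\alpha u_s+\beta u_t\ge2\sqrt{\alpha\beta}\,(f(s)\cdot g(t))_+ .$$
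Take the infimum over $\alpha\beta=1$. ∎

**Lemma A.3.** *Let $y$ be a random function on $[0,\infty)$ with $E\|y_{[0,1]}\|^2<\infty$. Suppose that its law is invariant under integer shifts, and that the law of $y_{[0,k]}$ is invariant under reversal for every integer $k$. Fix $h\in L^2[0,1]$ and put $\phi(k)=E\rho(h,y_{[0,k]})$. For an integer $T\ge1$, define*
$$\Delta_T=\max_{0\le j\le k\le T}\{\rho(h,y_{[j,k]})-\phi(k-j)\},\qquad\delta_T=(E\Delta_T^2)^{1/2},$$
*where $j,k$ are integers. Then for every integer $m\ge3$,*
$$E\int_0^1\!\!\int_0^1(h(s)\cdot y(t))_+^2\,dt\,ds\le\{\phi(m)+\delta_T\}^2\Big(\frac1{m-2}+\frac2T\Big).$$

*Proof.* Apply (P4) to the intervals $[0,k+1]$ and $[1,k]$, and take expectations. Stationarity gives $\phi(k+1)+\phi(k-1)\le2\phi(k)$. Thus $\phi$ is concave. It is also nondecreasing, with $\phi(0)=0$.

Put $\lambda=2\{\phi(m)-\phi(m-1)\}\ge0$. Concavity gives
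$$2\phi(k)\le2\phi(m)+\lambda(k-m)\qquad(k\ge0).$$
The case $k=0$ shows that $B=2\phi(m)-\lambda(m-2)$ is nonnegative.

Every interval $J\subset[0,T]$ lies in a subinterval of $[0,T]$ with integer endpoints and length at most $|J|+2$. Hence the quantity $G$ of Lemma 2.1 satisfies $0\le G\le B+2\Delta_T$. Writing $A=\phi(m)+\delta_T$, we have
$$EG\le(EG^2)^{1/2}\le2A-\lambda(m-2)\le2A .$$
By reversibility, $G'$ has the same law as $G$, so $E(GG')\le EG^2$. Take expectations in (2) and divide by $2T$. The left side of the asserted inequality is then at most
$$\lambda\{2A-\lambda(m-2)\}+\frac{2A^2}T\le\frac{A^2}{m-2}+\frac{2A^2}T .\qquad∎$$

**Lemma A.4.** *Fix $n\ge3$. Let $w_1^m,\dots,w_n^m$ be $\pm1$-valued step functions on $[0,1]$ that all converge weakly in $L^2$ to the same function $\omega$. Then (6) holds with $f_i^m=w_i^m$.*

*Proof.* For $i\ne j$, put
$$u^m_{ij}(s,t)=\rho\big((w_i^m)_{[0,s]},(w_j^m)_{[0,t]}\big)=u^m_{ji}(t,s).$$
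By (P1) and (P2), these functions are nondecreasing and uniformly $\tfrac12$-Hölder in each variable. Pass to a subsequence that realises the lower limit in (6) and along which each $u^m_{ij}$ converges uniformly to some $u_{ij}$.

For $(t_1,\dots,t_n)\in[0,1]^n$, let $P_{ij}$ denote the derivative of $u_{ij}(t_i,t_j)$ with respect to $t_i$. Define $P^m_{ij}$ likewise. These derivatives exist and are nonnegative a.e. Lemma A.2, applied to $2u^m_{ij}$, gives $P^m_{ij}P^m_{ji}\ge1/4$ at almost every point where $w_i^m(t_i)=w_j^m(t_j)$.

*Step 1: a bound for triples.* We claim that, for distinct $i,j,k$, almost everywhere
$$P_{ij}P_{jk}P_{ki}+P_{ji}P_{kj}P_{ik}\ge\frac{1+\omega(t_i)\omega(t_j)+\omega(t_j)\omega(t_k)+\omega(t_k)\omega(t_i)}{16}. \tag{7}$$
Take $(i,j,k)=(1,2,3)$. Let $\Phi^m:[0,1]^3\to\mathbb R^3$ have components
$$u^m_{ab}(t_a,t_b)+(t_a+t_b)/m,\qquad ab\in\{12,23,31\}.$$
The difference of two distinct points has two coordinates that are both nonnegative or both nonpositive, and not both zero. The corresponding component separates the points. Hence $\Phi^m$ is injective.

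Its Jacobian determinant is at least $P^m_{12}P^m_{23}P^m_{31}+P^m_{21}P^m_{32}P^m_{13}$. By the arithmetic–geometric mean inequality, this is at least $2\sqrt{4^{-3}}=1/4$ a.e. on the set where the three signs agree. The indicator of that set is
$$\tfrac14\{1+w_1^m(t_1)w_2^m(t_2)+w_2^m(t_2)w_3^m(t_3)+w_3^m(t_3)w_1^m(t_1)\}.$$

Let $\Phi$ be the uniform limit of $\Phi^m$, and let $C$ be a closed cube with sides parallel to the axes. Since $\Phi(C)$ is compact, $|\Phi(C)|\ge\limsup_m|\Phi^m(C)|$. The integrals over $C$ of the products above factor into one-dimensional integrals. Therefore (1) and weak convergence show that $|\Phi(C)|$ is at least the integral over $C$ of the right side of (7).

Now shrink $C$ to its centre, chosen to be a point of differentiability of $\Phi$ and a Lebesgue point of that right side. Differentiability gives $\limsup|\Phi(C)|/|C|\le|\det D\Phi|$. This determinant is the left side of (7), which proves the claim.

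*Step 2: averaging near the diagonal.* Let $t_i=\tau+\delta z_i$, where $\tau$ is uniform on $[0,1-\delta]$, the $z_i$ are uniform on $[0,1]$, and all are independent. The vector $(t_i)$ has a density, so (7) holds almost surely.

The sum $g_{ij}=P_{ij}+P_{ji}$ is almost surely the derivative of the nondecreasing function $\tau\mapsto u_{ij}(t_i,t_j)$. Consequently,
$$(1-\delta)Eg_{ij}\le u_{ij}(1,1). \tag{8}$$
Continuity of translation in $L^1$ gives $\omega(t_i)-\omega(\tau)\to0$ in probability as $\delta\to0$. Fix $\varepsilon\in(0,1)$. With probability tending to one, the right side of (7) is then at least $(1-\varepsilon)/16$ for every triple.

Fix an outcome in this event; all $g_{ij}$ are then positive. Form a random tournament by independently directing each edge from $i$ to $j$ with probability $P_{ij}/g_{ij}$. If $c_{ijk}$ is the probability that $\{i,j,k\}$ forms a directed cycle, then (7) gives
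$$g_{ij}g_{jk}g_{ki}\,c_{ijk}\ge(1-\varepsilon)/16 . \tag{9}$$
A tournament with out-degrees $o_i$ has
$$\binom n3-\sum_i\binom{o_i}2\le\frac{n^3-n}{24}$$
cyclic triples (Kendall and Babington Smith 1940). Hence the average of the $c_{ijk}$ is at most $(n+1)/\{4(n-2)\}$.

Take the geometric mean of (9) over all triples, and bound geometric means by arithmetic means. The average $\bar g$ of the $g_{ij}$ satisfies
$$\bar g^{\,3}\ge(1-\varepsilon)\frac{n-2}{4(n+1)} .$$
Outside the event we still have $\bar g\ge0$. Take expectations, use (8), and let $\delta\to0$ and then $\varepsilon\to0$. Since $u_{ij}(1,1)=\lim_m\rho(w_i^m,w_j^m)$, this proves (6). ∎
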